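# On Bootstrapping Concave ROC Curves with Unbounded Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap confidence bands for the ROC curve in sup norm are usually justified by assuming that the curve has bounded slope, an assumption that standard models violate. We determine exactly when the naive bootstrap of the sup norm error is consistent, among all continuous concave ROC curves issued from the origin. It is consistent if and only if doubling the sample size divides the expected error asymptotically by √2, and an explicit integral test decides when this happens. Neither smoothness nor a Gaussian limit is required. If the curve is also regularly varying at the origin with index θ, the condition is θ ≥ 1/2. For θ < 1/2, a band of nominal level 1 − ε misses the curve with asymptotic probability at least ε^{4θ²+o(1)} as ε → 0. The probit model simulated by Bertail, Clémençon and Vayatis lies exactly on the threshold: its root-n error diverges, and yet the naive bootstrap is consistent.

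## 1 Introduction

A common way of reporting the uncertainty about an empirical ROC curve is to resample the data and to draw a band whose half-width is a quantile of the resampled sup norm error. Bertail, Clémençon and Vayatis [4] analyze this procedure and its smoothed version under the hypothesis that the true curve has bounded slope. They illustrate it on the probit model
$$Y=+1\iff \beta_0+\beta_1X+\varepsilon>0,\qquad X,\varepsilon\ \text{independent standard normal},\tag{1}$$
with $\beta_0=\beta_1=1$, and observe that the sup norm bands are very wide. In this model the slope is infinite at the origin. Does the bootstrap work there, and how steep can a curve be before it stops working?

We answer this question for the naive bootstrap and every continuous concave ROC curve issued from the origin. Consistency holds exactly when the expected error obeys the square-root law, in the sense that doubling the sample size divides it asymptotically by $\sqrt2$. In model (1) with $\beta_1>0$, this happens if and only if $\beta_1\le1$. At the parameter values chosen in [4], the root-$n$ error tends to infinity, so that no argument based on weak convergence of the ROC process applies. For $\beta_1>1$, bands of high nominal level undercover.

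Earlier theory for ROC bands relies on a Gaussian limit, obtained by controlling the slope or by discarding the ends of the curve; see [12, 11, 4] and, recently, [13]. Weighted approximations extend the range of such limits for P-P plots [1] and for bootstrapped empirical and quantile processes [8]. In the weaker $L^1$ norm, Beare and Kaji [3] show that absolute continuity of the curve is necessary and sufficient for convergence in distribution, and sufficient for the bootstrap. We know of no earlier necessary and sufficient condition for the bootstrap in sup norm.

For the empirical process as a whole, bootstrap convergence to a Gaussian limit is equivalent to the Donsker property [10]. Our criterion is closer in spirit to the one for the sample mean, where the bootstrap works in the whole normal domain of attraction and fails for heavier tails [2, 9]. That extreme order statistics can defeat the bootstrap is classical [5]. The idea of replacing a limit theorem by a coupling and an anti-concentration bound is borrowed from [7]. Here it has to be applied separately at each dyadic scale.

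Section 2 sets out the notation and gives the order of the error. Section 3 contains the main results and examples, and Section 4 discusses them. The technical proofs are in the Appendix.

## 2 Background

### 2.1 Assumptions and notation

The data are $n$ independent copies of a pair $(Z,Y)$, where $Z$ is a real score and $Y\in\{-1,+1\}$ is a label. We fix $p=\mathbb P(Y=+1)\in(0,1)$ and put $q=1-p$. The class counts are $n_+$ and $n_-$. The conditional distribution functions $G$ and $H$ of $Z$, given $Y=+1$ and $Y=-1$, are continuous.

**True ROC curve.** This is $R(\alpha)=1-G\circ H^{-1}(1-\alpha)$, for $0<\alpha<1$. Throughout the paper we assume:

**(C)** $R$ extends to a continuous concave function on $[0,1]$ with $R(0)=0$ and $R(1)=1$.

Concavity means that the likelihood ratio is a nondecreasing function of the score, as it is for an optimal score. We write $R'$ for the right derivative, which may be unbounded and discontinuous.

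**Empirical ROC curve.** Replacing $G$ and $H$ by their empirical versions gives $\widehat R$, with any convention if a class is empty. The fluctuation process is $r_n=\sqrt n(\widehat R-R)$, and $\|\cdot\|_\infty$ is the sup norm on $(0,1)$.

**Steepness profile.** Define
$$\psi(\alpha)=R(\alpha)/\sqrt\alpha,\qquad \psi_j=\psi(2^{-j}),\qquad J=\lfloor\log_2n\rfloor .$$
Let $\psi_{[1]}\ge\dots\ge\psi_{[J+1]}$ be the decreasing rearrangement of $\psi_0,\dots,\psi_J$, and put
$$N_J=\max_{1\le i\le J+1}\psi_{[i]}\sqrt{\log(1+i)} .$$
The constants $c,C>0$, and those implicit in $\asymp$, depend only on $p$ and $R$.

### 2.2 Gaussian approximant and size of the error

The usual approximant of $r_n$ is
$$z(\alpha)=B_+(R(\alpha))-R'(\alpha)B_-(\alpha),\tag{2}$$
where $\sqrt p\,B_+$ and $\sqrt q\,B_-$ are independent Brownian bridges. Its paths may be unbounded near the origin, so we truncate it and set
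$$M_n=\sup_{1/n\le\alpha\le1}|z(\alpha)| .$$

**Proposition 1** (ORDER OF THE ERROR) *Under (C), $\mathbb E\|r_n\|_\infty\asymp N_J$ as $n\to\infty$.*

## 3 Bootstrapping steep ROC curves

### 3.1 The Algorithm

Fix a level $1-\epsilon$.

1. Draw $n$ pairs with replacement from the data and compute their ROC curve $R^*$.
2. Put $r_n^*=\sqrt n(R^*-\widehat R)$. Let $\hat c_\epsilon$ be the $(1-\epsilon)$-quantile of $\|r_n^*\|_\infty$ under the conditional law $\mathbb P^*$ given the data.
3. Output the band $\widehat R\pm\hat c_\epsilon/\sqrt n$.

We call the bootstrap *consistent* if
$$\sup_{u}\big|\mathbb P^*(\|r_n^*\|_\infty\le u)-\mathbb P(\|r_n\|_\infty\le u)\big|\to0\quad\text{in probability}.$$
This definition does not presuppose a limit law.

### 3.2 Asymptotic analysis

**Theorem 1** (SQUARE-ROOT CRITERION) *Under (C), the following are equivalent.*

*(i) The bootstrap is consistent.*

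*(ii) $\mathbb E\|r_{2n}\|_\infty/\mathbb E\|r_n\|_\infty\to1$. In other words, doubling $n$ divides $\mathbb E\|\widehat R-R\|_\infty$ asymptotically by $\sqrt2$.*

*(iii) $R(1/n)=o\big(\mathbb E\|\widehat R-R\|_\infty\big)$.*

*(iv) For every $\lambda>0$,*
$$\int_1^n\exp\Big\{-\lambda x\,\frac{R(1/n)^2}{R(x/n)^2}\Big\}\frac{dx}{x}\longrightarrow\infty .$$

*When they hold, the true law and the bootstrap law of the sup norm are both within Kolmogorov distance $o_{\mathbb P}(1)$ of the law of $M_n$. The coverage probability of the band then tends to $1-\epsilon$ for every $\epsilon\in(0,1)$.*

Recall that $R$ is *regularly varying at the origin with index $\theta$* if $R(x\alpha)/R(\alpha)\to x^\theta$ as $\alpha\to0$, for each $x>0$. Under (C), necessarily $0\le\theta\le1$.

**Corollary 1** (CRITICAL INDEX) *Suppose that (C) holds and that $R$ is regularly varying at the origin with index $\theta$. The bootstrap is consistent if and only if $\theta\ge1/2$.*

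*Proof.* If $\theta\ge1/2$, Fatou's lemma gives (iv), because $\int_1^\infty\exp(-\lambda x^{1-2\theta})\,dx/x=\infty$. If $\theta<1/2$, Karamata's theorem [6] gives $N_J\le C\sum_{j\le J}\psi_j\le C\psi_J$. Then (iii) fails by Proposition 1. ∎

An inconsistent bootstrap could still produce conservative bands. Below the critical index, this is not the case at high nominal levels.

**Theorem 2** (UNDERCOVERAGE) *Suppose that (C) holds and that $R$ is regularly varying at the origin with index $\theta<1/2$. For every $\gamma>4\theta^2$ and all sufficiently small $\epsilon$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(\|r_n\|_\infty>\hat c_\epsilon\big)\ge\epsilon^{\gamma}.$$

Since $4\theta^2<1$, the ratio of actual to nominal error probability is unbounded as $\epsilon\to0$.

**Remark 1** (GROWTH CONDITIONS) Under (C), the bound $R(\alpha)=O(\sqrt\alpha)$ implies consistency. Indeed $\psi$ is then bounded, and either $\psi_J\to0$ or $N_J\to\infty$, so that (iii) holds. No weaker growth condition suffices. Take $R(\alpha)$ proportional to $\sum_i2^i\min(\alpha/\sqrt{\alpha_i},\sqrt{\alpha_i})$, with $\alpha_i=2^{-J_i}$ and $\alpha_{i+1}\le\alpha_i/16$. Then $\sum_{j\le J_i}\psi_j\le C\psi_{J_i}$, so (iii) fails. For sparse enough $\alpha_i$, the profile $\psi$ stays below any prescribed function tending to infinity at the origin.

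**Remark 2** (STRATIFIED SAMPLING) The proofs use the class counts only through their closeness to $np$ and $nq$. The results therefore also hold for fixed class sizes $n_+=\lfloor np\rfloor$ and for resampling within classes.

### 3.3 Examples

**Power curves.** For $R(\alpha)=\alpha^\theta$ with $0<\theta\le1$, the expected error $\mathbb E\|\widehat R-R\|_\infty$ has order $n^{-1/2}$ if $\theta>1/2$, order $\sqrt{\log\log n/n}$ if $\theta=1/2$, and order $n^{-\theta}$ if $\theta<1/2$. The bootstrap is consistent in the first two cases only.

**The probit model.** Consider (1) with $\beta_1>0$ and score $X$. Any increasing function of $X$, such as a fitted probit score with positive slope, gives the same curves $R$ and $\widehat R$. The class densities are proportional to $\phi(x)\Phi(\pm(\beta_0+\beta_1x))$, so (C) holds. As $x\to\infty$, their hazard rates are equivalent to $x$ for positives and to $(1+\beta_1^2)x$ for negatives. The ratio of these hazard rates is $\alpha R'(\alpha)/R(\alpha)$, whence
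$$\theta=\frac1{1+\beta_1^2}.$$
The bootstrap is thus consistent exactly when $\beta_1\le1$.

For $\beta_0=\beta_1=1$, we have $1-G(x)\asymp x^{-1}e^{-x^2/2}$ and $1-H(x)\asymp x^{-2}e^{-x^2-x}$. This gives $\psi(\alpha)\asymp\exp\{\frac12\sqrt{\log(1/\alpha)}\}$. The last $\sqrt J$ values of $\psi_j$ are comparable, so Proposition 1 yields
$$\mathbb E\|r_n\|_\infty\asymp e^{\frac12\sqrt{\log n}}\sqrt{\log\log n}.$$
In the model of [4], therefore, $z$ is almost surely unbounded and $\|r_n\|_\infty\to\infty$ in probability. The naive band nevertheless has asymptotically exact coverage.

**Gaussian classes.** Let the feature be $\mathcal N(0,1)$ for negatives and $\mathcal N(\mu,\sigma^2)$ for positives, with $\sigma>1$, and score it by the likelihood ratio. The same hazard computation gives $\theta=1/\sigma^2$. The bootstrap is consistent exactly when $\sigma^2\le2$.

## 4 Discussion

Near the false positive rate $\alpha$, the process $r_n$ has size at most of order $\psi(\alpha)$, and it is governed by about $n\alpha$ negative instances. The bootstrap reproduces it as soon as $n\alpha$ is large, with errors that are summable over dyadic scales. The only obstruction comes from the few highest-scoring negatives, whose contribution to $\|\widehat R-R\|_\infty$ is of order $R(1/n)$. Condition (iii) says that this contribution is negligible. At the critical index it is as large as that of each neighboring scale, but the maximum over a growing number of such scales eventually dominates it.

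**Smoothing.** The smoothed bootstrap of [4] adds independent $\mathcal N(0,h_n^2)$ noise to the resampled scores. With probability tending to one, no score moves by more than $3h_n\sqrt{\log n}$. If $G$ has a bounded density, this changes $R^*$ uniformly by $O_{\mathbb P}(h_n\sqrt{\log n}+n^{-1/2})$. The proof of Theorem 2 is unaffected by changes of order $o_{\mathbb P}(R(1/n))$. Its conclusion therefore persists whenever $h_n\sqrt{\log n}=o(R(1/n))$. With the bandwidth $h_n\asymp n^{-1/5}$ suggested in [4], this covers the probit model with score $X$ and $\beta_1>2$.

**Limitations.** We do not characterize consistency for the smoothed bootstrap or for nonconcave curves. We do not claim that the exponent $4\theta^2$ is sharp. The results are asymptotic, and they do not explain the 100% coverage reported in [4] at $n=1000$.

## Appendix: Technical proofs

### A.1 Coupling at each scale

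Put $a_j=2^{-j}$. Assumption (C) gives
$$\alpha\le R(\alpha),\qquad \alpha R'(\alpha)\le R(\alpha),\qquad |R(u)-R(\alpha)|\le R(\alpha)|u-\alpha|/\alpha .\tag{3}$$
In particular $\sqrt R\le\psi$, and $\psi$ changes by a factor of at most $\sqrt2$ when its argument is doubled. On $[1,\infty)$ we extend $R$ by $1$, and we extend $R'$, the bridges and all fluctuation processes by $0$.

**Uniform representation.** Outside an event of probability $Ce^{-cn^{1/3}}$, the class counts of the sample and of the resample are within $n^{2/3}$ of $np$ and $nq$. Since $\|r_n\|_\infty\le\sqrt n$, this event is negligible in all that follows. We condition on counts outside it.

The variables $U=1-H(Z)$ are uniform for negatives and have distribution function $R$ for positives. Writing each resampled observation as an empirical quantile of a new uniform variable, we obtain
$$\widehat R=\widehat F\circ R\circ\widehat Q,\qquad R^*=F^*\circ\widehat R\circ Q^* .\tag{4}$$
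The four maps come from independent uniform samples. Here $\widehat F$ and $F^*$ are empirical distribution functions of sizes $n_+$ and $n_+^*$, while
$$\widehat Q(\alpha)=U_{(\lfloor n_-\alpha\rfloor+1)},\qquad Q^*(\alpha)=U^*_{(\lfloor n^*_-\alpha\rfloor+1)} .$$
We use the standard maximal inequalities
$$\mathbb E\sup_{t\le r}|\widehat F(t)-t|^2\le Cr/n\quad(r>0),\qquad \mathbb E\sup_{t\le r}|\widehat Q(t)-t|^2\le Cr/n\quad(r\ge1/n).\tag{5}$$

**Blocks.** Let $I_j=[a_j/2,a_j]$ and $\tilde I_j=[a_j/4,2a_j]$. If $j_0$ is the first index with $R(a_{j_0})\le1/2$, enlarge $\tilde I_j$ to $[a_{j_0}/4,2]$ for $j<j_0$. Define
$$k_j=na_j,\qquad s_j=\sqrt{a_j}\,R'(a_j/4)+\sqrt{R(a_j)}\le5\psi_j,\qquad \tau_j=s_jk_j^{-1/12}.$$

**Lemma 1** *There are a constant $k_0\ge4$ and copies $z,z^*$ of (2), with $z^*$ independent of the data, that have the following property. For each $j$ with $k_j\ge k_0$, outside an event of probability $C/k_j$, both pairs $(D,\zeta)=(r_n,z)$ and $(D,\zeta)=(r_n^*,z^*)$ satisfy*
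$$\sup_{I_j}|D|\le\sup_{\tilde I_j}|\zeta|+\tau_j,\qquad \sup_{I_j}|\zeta|\le\sup_{\tilde I_j}|D|+\tau_j .$$

*Proof.* The Mason–van Zwet inequality [14] couples the empirical distribution function $F_m$ of $m$ uniforms with a Brownian bridge $B$ so that, for $1\le d\le m$ and $x\ge0$,
$$\mathbb P\Big(\sup_{t\le d/m}\big|m(F_m(t)-t)-\sqrt m\,B(t)\big|>C(\log d+x)\Big)\le Ce^{-x}.$$
Apply it independently to the four samples. Rescale the bridges as in (2), and call them $B_\pm$ and $B^*_\pm$.

Write $a=a_j$, $k=k_j$, $s=s_j$ and $b=R(a)\ge a$. Let $r=a$ for the two negative samples and $r=b$ for the two positive ones. Outside an event of probability $C/k$, each of the four empirical distribution functions $F$ and its rescaled bridge $B$ satisfy, for $t,t'\in[0,8r]\cap[0,1]$,
$$\sqrt n(F(t)-t)=B(t)+O(\sqrt r\,k^{-1/4}),\qquad |B(t)-B(t')|\le k^{0.01}\sqrt r\,\big(|t-t'|/r\big)^{1/3}.\tag{6}$$
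The second bound follows from Brownian scaling and the moments of the Hölder norm. The first follows from the coupling with $x=\log k$, from $nr\ge k$, and from the bound on the counts.

On this event $|F(t)-t|\le Crk^{-0.49}$. By inversion, for $\alpha\le4a$ and $\alpha<1$,
$$|\widehat Q(\alpha)-\alpha|\le Cak^{-0.49},\qquad \sqrt n(\widehat Q(\alpha)-\alpha)=-B_-(\alpha)+O(\sqrt a\,k^{-1/7}),\tag{7}$$
and likewise for $Q^*$.

Fix $\alpha\in[a/3,3a/2]$ with $\alpha<1$. Put $u=\widehat Q(\alpha)$ and $v=\widehat Q(Q^*(\alpha))$, and let $\mathrm{id}$ denote the identity. By (4),
$$\widehat R(\alpha)-R(\alpha)=(\widehat F-\mathrm{id})(R(u))+R(u)-R(\alpha),$$
$$R^*(\alpha)-\widehat R(\alpha)=(F^*-\mathrm{id})(\widehat F(R(v)))+\big[(\widehat F-\mathrm{id})(R(v))-(\widehat F-\mathrm{id})(R(u))\big]+R(v)-R(u).$$
By (3), the points $R(u)$, $R(v)$ and $\widehat F(R(v))$ are within $Cbk^{-0.49}$ of $R(\alpha)$. Hence the square bracket is $O(\sqrt{b/n}\,k^{-1/7})$. Applying (7) twice, together with (6), gives
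$$\sqrt n(v-u)=-B_-^*(\alpha)+O(\sqrt a\,k^{-1/7}).$$

Set $\delta=ak^{-2/5}$ and $V(\alpha,w)=B_+(R(\alpha))-wB_-(\alpha)$, with starred bridges for the second pair. Writing increments of $R$ in terms of mean slopes, we obtain for both pairs
$$D(\alpha)=V(\alpha,w)+O(sk^{-1/7})\quad\text{for some }w\in[R'(\alpha+\delta),R'(\alpha-\delta)].\tag{8}$$
This also holds trivially for $\alpha\ge1$.

Since $V$ is affine in $w$, (6) and (8) give, for $\alpha\in I_j$,
$$|D(\alpha)|\le\max_\pm|\zeta(\alpha\pm\delta)|+Csk^{0.01-2/15}.$$
This proves the first inequality when $k_0$ is large.

For the second, fix $\alpha\in I_j$ and consider $\lceil k^{1/10}\rceil$ adjacent intervals of length $2\delta$ immediately to its right. Across one of them, $R'$ drops by at most $R'(a/4)k^{-1/10}$. Call its midpoint $\alpha_+$, and choose $\alpha_-$ to the left of $\alpha$ in the same way. By (6) and (8),
$$D(\alpha_\pm)=\zeta(\alpha_\pm)+O(sk^{-0.09}).$$
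Moreover $R'(\alpha_+)\le R'(\alpha)\le R'(\alpha_-)$ and $|\alpha_\pm-\alpha|\le Cak^{-0.3}$. Using (6) and the fact that $V$ is affine in $w$ once more,
$$|\zeta(\alpha)|\le\max_\pm|\zeta(\alpha_\pm)|+Csk^{-0.09}.$$
As $0.09>1/12$, the lemma follows. ∎

**Lemma 2** *The variable $S_j=\sup_{\tilde I_j}|z|$ satisfies, for $x\ge0$ and $0<\kappa\le1$,*
$$\mathbb P(S_j>Cx\psi_j)\le Ce^{-x^2},\qquad \sup_u\mathbb P(|S_j-u|\le\kappa s_j)\le C\kappa^{1/4}.$$

*Proof.* For $j\ge j_0$,
$$S_j\le R'(a_j/4)\sup_{[0,2a_j]}|B_-|+\sup_{[0,2R(a_j)]}|B_+| .$$
This gives the tail bound. Let $\Psi(x)=\mathbb P(S_j\le xs_j)$. The same inequality and the Brownian small ball estimate give $\Psi(x)\ge\exp(-C/x^2)$ for $x\le1$. On the other hand $\operatorname{Var}z(a_j/4)\ge cs_j^2$, so $\Psi(x)\le Cx$. These three bounds also hold for the finitely many $j<j_0$, because their enlarged intervals contain $a_{j_0}/4$ and are bounded away from the origin.

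The function $\log\Psi$ is concave, by log-concavity of Gaussian measures. Put $x=\kappa^{1/4}$. If $y\ge2x$, then
$$\Psi(y+2\kappa)-\Psi(y)\le\log\frac{\Psi(y+2\kappa)}{\Psi(y)}\le\frac{2\kappa}{x}\log\frac1{\Psi(x)}\le C\kappa^{1/4}.$$
If $y<2x$, then $\Psi(y+2\kappa)\le C\kappa^{1/4}$. ∎

The same argument shows that $M_n$ has a continuous distribution function for large $n$.

**Lemma 3** *For fixed $K\ge4$ and either pair $(D,\zeta)$, the variable*
$$T_K=\sup_{(0,K/n]}|D|+\sup_{[1/n,K/n]}|\zeta|$$
*satisfies $\mathbb ET_K\le CK\psi_J$ for large $n$.*

*Proof.* The curves $R$, $\widehat R$ and $R^*$ are nonnegative and nondecreasing. The maps $\widehat F$ and $F^*$ are unbiased, and both quantile maps have mean at most $t+C/n$ at $t$. By (4) and Jensen's inequality, $\widehat R(K/n)$ and $R^*(K/n)$ have means at most $R(CK/n)\le CKR(1/n)$. For the Gaussian term, sum the bound $\mathbb ES_j\le C2^{(J-j)/2}\psi_J$ over the blocks that meet $[1/n,K/n]$. ∎

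### A.2 Proof of Proposition 1

Write $\mu_n=\mathbb E\|r_n\|_\infty$, $m_n=\mathbb EM_n$ and $w_j=\sqrt{a_j}R'(a_j)$. Let $\xi,\xi_j$ be independent standard normals.

We use a standard estimate [15]. For nonnegative $x_j$, the norm $\mathbb E\max_jx_j|\xi_j|$ is equivalent to $\max_ix_{[i]}\sqrt{\log(1+i)}$, up to universal constants. The upper bound remains valid for arbitrarily dependent, uniformly sub-Gaussian variables. With Lemma 2, this gives
$$m_n\le\mathbb E\max_{j\le J}S_j\le CN_J .\tag{9}$$

Given $B_+$ and the restriction of $B_-$ to $[a_{j-1},1]$, the variable $z(a_j)$ is normal with standard deviation at least $w_j/\sqrt2$. A symmetric interval has the largest normal probability when the mean is zero. Successive conditioning therefore gives $m_n\ge c\,\mathbb E\max_{1\le j\le J}w_j|\xi_j|$.

By concavity, $R(a_{j-1})-R(a_j)\le\sqrt{a_j}\,w_j$. Hence
$$\psi_j\le\sum_{i=1}^{J-j}2^{-i/2}w_{j+i}+2^{-(J-j)/2}\psi_J .\tag{10}$$
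The triangle inequality for the above norm yields
$$N_J\le C(m_n+\psi_J).\tag{11}$$

Next, (3), (4) and (5) give $\mathbb E\sup_{I_j}r_n^2\le C\psi_j^2$ for $j\le J$. Indeed, the term $\sqrt n(R\circ\widehat Q-R)$ contributes at most $C\psi_j^2$. By independence, the term $\sqrt n(\widehat F-\mathrm{id})\circ R\circ\widehat Q$ contributes at most $CR(a_j)\le C\psi_j^2$.

Let $\mathcal B_j$ be the exceptional event of Lemma 1. Then
$$\big|\|r_n\|_\infty-M_n\big|\le T_{k_0}+\sum_{j:\,k_j\ge k_0}\Big(\tau_j+\mathbb I_{\mathcal B_j}\big(\sup_{I_j}|r_n|+S_j\big)\Big).$$
By the Cauchy–Schwarz inequality and Lemma 3,
$$|\mu_n-m_n|\le Ce_J,\qquad\text{where } e_J=\sum_{j\le J}2^{-(J-j)/12}\psi_j .\tag{12}$$
Since $e_J\le CN_J$, we obtain $\mu_n\le CN_J$ from (9).

For the converse, $\|r_n\|_\infty\ge\sqrt n\,\widehat R(0+)$ gives $\mu_n\ge\sqrt n\,\mathbb ER(U_{(1)})\ge c\psi_J$. For any integer $L\ge1$, splitting the sum at $j=J-L$ gives
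$$e_J\le C2^{-L/12}N_J+C2^{L/2}\psi_J .$$
Insert these two bounds into (11) and (12), with $L$ a large constant. This gives $N_J\le C\mu_n$. ∎

### A.3 Proof of Theorem 1

By Proposition 1, condition (iii) is equivalent to
$$\psi_J=o(N_J).\tag{N}$$
We show that each of the other conditions is equivalent to (N).

**(N) implies (i).** By (9) and (11), $m_n\asymp N_J$, so $\psi_J=o(m_n)$.

We first check that $M_n/m_n$ is bounded away from zero in probability. Let $\sigma$ be the supremum of the standard deviation of $z$ on $[1/n,1]$, and let $x\le1/2$. If $\sigma\ge\sqrt x\,m_n$, considering a single coordinate gives $\mathbb P(M_n\le xm_n)\le\sqrt x$. Otherwise, the Gaussian Poincaré inequality $\operatorname{Var}M_n\le\sigma^2$ gives $\mathbb P(M_n\le xm_n)\le4x$.

Fix $K\ge k_0$ and one of the two pairs $(D,\zeta)$. Let $M$ and $S_j$ now denote the suprema formed from $\zeta$. By Lemma 3, $\mathbb P(T_K\ge M)\to0$. Let $\Omega$ be the event that $T_K<M$ and that the inequalities of Lemma 1 hold for all $j$ with $k_j\ge K$. These blocks cover $[K/n,1]$, and $\mathbb P(\Omega^c)\le C/K+o(1)$.

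Fix $u$ and work on $\Omega$.

- If $M\le u<\|D\|_\infty$, then $|D|$ exceeds $u$ on one of these blocks $I_j$. Hence $u-\tau_j<S_j\le u$.
- If $\|D\|_\infty\le u<M$, then $M=\sup_{I_j}|\zeta|$ for one of these blocks. Hence $u<S_j=M\le u+\tau_j$.

In both cases $|S_j-u|\le\tau_j$ for some $j$ with $k_j\ge K$. By Lemma 2, this has probability at most $C\sum_{k_j\ge K}k_j^{-1/48}\le CK^{-1/48}$, uniformly in $u$.

The event $\Omega$ does not depend on $u$, and $z^*$ is independent of the data. Consequently
$$\mathbb E\sup_u\big|\mathbb P^*(\|r_n^*\|_\infty\le u)-\mathbb P(M_n\le u)\big|\le CK^{-1/48}+o(1),$$
and the same bound holds for the law of $\|r_n\|_\infty$. Letting $K\to\infty$ proves (i) and the approximation by $M_n$. The coverage statement follows because $M_n$ has a continuous distribution function.

**(i) implies (N).** Suppose that $N_J\le C\psi_J$ along a sequence of indices $J$. Put $\nu=2^J$ and $\rho=R(1/\nu)$, and note that $\rho\ge c\nu^{-1/2}$. Along a subsequence, $R(x/\nu)/\rho$ converges for every $x>0$ to a nondecreasing concave function $f(x)$ with $f(1)=1$. Let $\ell=f(0+)$.

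We show that the bootstrap fails along the sample sizes $n=A\nu$, for a suitable fixed integer $A$. Fix $\eta=2^{-L}\le1/2$ and $\kappa>0$. We claim that, if $A$ is large, the following hold outside an event of probability $\kappa+o(1)$:

- (a) On $[\eta/\nu,1)$, both $|\widehat R-R|$ and $|R^*-\widehat R|$ are at most $\kappa\rho$.
- (b) On $(0,\eta/\nu]$, both $\widehat R$ and $R^*$ take their values in $[(\ell-\kappa)\rho,\ (f(2\eta)+\kappa)\rho]$.

For (a), apply Lemma 1 to the blocks $j\le J+L$. The total exceptional probability is at most $C/(A\eta)$. The variable $\max_{j\le J+L}(S_j+\tau_j)$ has mean at most
$$CN_{J+L}\le C_\eta\psi_J=C_\eta\sqrt n\,\rho/\sqrt A .$$
Markov's inequality concludes.

For (b), when $A$ is large, $\widehat Q$ and $\widehat Q\circ Q^*$ are at most $2\eta/\nu$ on this range with high probability. They are at least $U_{(1)}$, and $R(U_{(1)})\ge(\ell-o_{\mathbb P}(1))\rho$ for fixed $A$. Finally, by (5), $\widehat F$ and $F^*$ are within $O_{\mathbb P}(\sqrt{\rho/n})=o_{\mathbb P}(\rho)$ of the identity on $[0,3\rho]$.

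*Case $\ell>0$.* Choose $\eta$ with $f(2\eta)\le9\ell/8$, and take $\kappa=\ell/8$. With probability at least $7/8-o(1)$,
$$\|R^*-\widehat R\|_\infty\le3\ell\rho/8\qquad\text{and}\qquad\|\widehat R-R\|_\infty\ge\widehat R(0+)\ge7\ell\rho/8 .$$
This contradicts (i).

*Case $\ell=0$.* Choose $\eta$ with $f(2\eta)\le1/8$, and take $\kappa=1/8$. Then $\mathbb P(\|\widehat R-R\|_\infty>\rho/2)\le1/8+o(1)$.

For fixed $A$, the event $\{U_{(1)}\le\eta/\nu,\ U_{(2)}>1/\nu\}$ has probability bounded away from zero. The highest-scoring negative is absent from the resample with conditional probability tending to $1/e$. When both things happen,
$$R^*(0+)-\widehat R(0+)\ge(7/8-o_{\mathbb P}(1))\rho .$$
Thus $\mathbb P^*(\|R^*-\widehat R\|_\infty>\rho/2)\ge1/3$ with probability bounded away from zero. This again contradicts (i).

**(N) implies (ii).** Since $N_J$ is nondecreasing, (N) gives $e_J=o(N_J)$. By (12), $\mu_n\sim m_n$. Also $0\le m_{2n}-m_n\le C\psi_J=o(m_n)$ by Lemma 2, and (ii) follows.

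**(ii) implies (N).** In this step we take $n=2^J$ and index $\mu$, $m$ and $M$ by $J$. By assumption, $\mu_{J+1}/\mu_J\to1$.

Fix $L\ge2$. By the definition of $N_{J+L}$, the sum of $\psi_j$ over $J-L<j\le J+L$ is at most $CLN_{J+L}/\sqrt{\log L}$. The same bound holds for the sum of $e_j$ over this window. Since $m_j$ is nondecreasing, (12) gives
$$m_{J+1}-m_J\le\frac1L\sum_{i=1}^L(m_{J+i}-m_{J+1-i})\le\frac1L\sum_{i=1}^L(\mu_{J+i}-\mu_{J+1-i})+\frac{CN_{J+L}}{\sqrt{\log L}} .$$
Divide by $\mu_J$ and use $N_{J+L}\asymp\mu_{J+L}\sim\mu_J$. Letting $J\to\infty$ and then $L\to\infty$ shows that $m_{J+1}-m_J=o(\mu_J)$.

Now condition on $B_+$ and on $B_-$ restricted to $[a_J,1]$, as in A.2, and apply Jensen's inequality:
$$m_{J+1}-m_J\ge\mathbb E\big(|z(a_{J+1})|-M_J\big)_+\ge\mathbb E\big(w_{J+1}|\xi|/\sqrt2-m_J\big)_+ .$$
As $m_J\le C\mu_J$, this forces $w_{J+1}=o(\mu_J)$.

Since $R(0)=0$, the argument for (10) gives $\psi_J\le\sum_{i\ge1}2^{-i/2}w_{J+i}$. For large $J$ we also have $\mu_{J+i}\le1.2^i\mu_J$ for all $i\ge0$. Hence $\psi_J=o(\mu_J)$, which is (N).

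**(N) is equivalent to (iv).** The exponent in (iv) equals $-\lambda\psi(1/n)^2/\psi(x/n)^2$. As $\psi$ varies by a bounded factor on each block, (iv) is equivalent to
$$\Sigma_J(\lambda)=\sum_{j\le J}\exp(-\lambda\psi_J^2/\psi_j^2)\to\infty\quad\text{for every }\lambda>0 .$$

If $N_J\le C\psi_J$ along a subsequence, then $\Sigma_J(2C^2)\le\sum_i(1+i)^{-2}$ along it.

Conversely, suppose that $\Sigma_J(\lambda)\le B$ along a subsequence, for some integer $B$. Then $\psi_{[i]}^2\log(i/B)\le\lambda\psi_J^2$ for all $i\ge2B$. Consecutive values of $\psi_j$ are within a factor $\sqrt2$, so $\psi_{[1]}\le2^B\psi_{[2B]}$. Thus $N_J=O(\psi_J)$ along this subsequence. ∎

### A.4 Proof of Theorem 2

It suffices to prove the lower bound $\epsilon^\gamma/2$ for every $\gamma>4\theta^2$. Put $\rho=R(1/(nq))$, so that $\sqrt n\,\rho\to\infty$.

**Reduction to Poisson processes.** Write
$$U_{(i)}=\Gamma_i/\Gamma_{n_-+1},\qquad U^*_{(i)}=\Gamma^*_i/\Gamma^*_{n_-^*+1},$$
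where $(\Gamma_i)$ and $(\Gamma_i^*)$ are the arrival times of independent unit Poisson processes. For fixed $i$, we have $R(U_{(i)})/\rho\to\Gamma_i^\theta$ and $n_-U^*_{(i)}\to\Gamma_i^*$ in probability. The maps $\widehat F$ and $F^*$ are uniformly within $o_{\mathbb P}(\rho)$ of the identity.

For $\alpha\le K/n$, the indices $\lfloor n_-\alpha\rfloor$ and $\lfloor n_-^*\alpha\rfloor$ eventually differ by at most one. For $\alpha\ge K/n$, Lemma 1 bounds $|r_n^*|$ by $\sum_{k_j\ge K}(S_j+\tau_j)$, outside an event of probability $C/K$. By Karamata's theorem, this sum has mean at most $CK^{\theta-1/2}\sqrt n\,\rho$ for large $n$. Letting $K\to\infty$, we conclude that
$$\frac{\|\widehat R-R\|_\infty}{\rho}\ge\Gamma_1^\theta-o_{\mathbb P}(1),\qquad \frac{\|R^*-\widehat R\|_\infty}{\rho}\le\Xi+o_{\mathbb P}(1),\tag{13}$$
where
$$\Xi=\sup_{|i-i'|\le1}\big|\Gamma^\theta_{\lceil\Gamma^*_{i'}\rceil}-\Gamma_i^\theta\big| .$$
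If $\theta=0$, then $\Xi=0$ and the coverage probability tends to zero. Assume from now on that $\theta>0$.

**An unfavorable event for the data.** Put $L=\log(1/\epsilon)$ and fix $\beta\in(1/2,1-\theta)$. Choose $B$ so that
$$|\Gamma_i-\Gamma_1-i|\le Bi^\beta\quad\text{for all }i\ge1$$
with probability at least $1/2$. This event is independent of $\Gamma_1$. Its intersection $\mathcal E$ with $\{\Gamma_1\ge\gamma L\}$ therefore has probability at least $\epsilon^\gamma/2$.

In the rest of the proof, $o(1)$ refers to $L\to\infty$. On $\mathcal E$, uniformly in $i$,
$$|\Gamma_i^\theta-(\Gamma_1+i)^\theta|\le C(\Gamma_1+i)^{\theta+\beta-1}=o(1).\tag{14}$$

**The bootstrap quantile on $\mathcal E$.** The inequality $x-i-i\log(x/i)\ge(\sqrt x-\sqrt i)^2$ and Chernoff's bound give
$$\mathbb P\big(|\sqrt{\Gamma_i^*}-\sqrt i|>t\big)\le2e^{-t^2}.$$
Take $t=\sqrt{L+2\log i+2}$ and sum over $i$. With probability at least $1-\epsilon/2$, every index $l=\lceil\Gamma^*_{i'}\rceil$ with $|i-i'|\le1$ then satisfies
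$$|\sqrt l-\sqrt i|\le2+\sqrt{L+2\log(i+1)+2}.$$

The derivative of $x\mapsto(\Gamma_1+x^2)^\theta$ is at most $2\theta(\Gamma_1+x^2)^{\theta-1/2}$. For $i\le L^2$, it follows that
$$|(\Gamma_1+l)^\theta-(\Gamma_1+i)^\theta|\le(2\theta+o(1))\,\Gamma_1^{\theta-1/2}\sqrt L\le\Big(\frac{2\theta}{\sqrt\gamma}+o(1)\Big)\Gamma_1^\theta .$$
For $i>L^2$, we have $l\ge i/2$, and the same difference is at most $Ci^{\theta-1/2}\sqrt{L+\log i}=o(L^\theta)$.

Fix $\lambda$ with $2\theta/\sqrt\gamma<\lambda<1$. Together with (14), these bounds show that, for small $\epsilon$ and on $\mathcal E$, the inequality $\Xi\le\lambda\Gamma_1^\theta$ has conditional probability at least $1-\epsilon/2$ given $(\Gamma_i)$.

Now fix such an $\epsilon$ and let $n\to\infty$. By (13), on $\mathcal E$ and outside an event of vanishing probability,
$$\hat c_\epsilon\le\tfrac{1+\lambda}{2}\,\Gamma_1^\theta\sqrt n\,\rho<\|r_n\|_\infty .$$
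The band therefore misses the curve with asymptotic probability at least $\mathbb P(\mathcal E)\ge\epsilon^\gamma/2$. ∎
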